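\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\bbm}{\mathbf m}
\newcommand{\bH}{\mathbf H}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\bZero}{\mathbf 0}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\bbR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Instance-Optimal M\"obius Transforms:\\ Finding the Largest Interactions of an Arbitrary Function}
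\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M\"obius transform explains a function of $n$ inputs by giving a score to each set of inputs. In trained models a few scores are large, and the rest are small but not zero. Existing sparse algorithms need the small scores to vanish or to act as independent noise, and they need the large ones to be random or free of cancellation. We remove these requirements and determine what that costs. For \emph{every} function, a fixed set of $n^{O(\log K)}$ samples determines the transform up to $K^{1+\eps}$ times the total magnitude of the coefficients outside the largest $K$. Both exponents are optimal, even for adaptive randomized algorithms: any finite factor needs $n^{\Omega(\log K)}$ samples, and a factor $C\le K$ needs $n^{\widetilde\Theta(\sqrt{K/C})}$. When error is measured in $\ell_p$, a constant factor is achievable with $n^{\polylog K}$ samples if and only if $p<1$. At the price of a larger power of $K$ in the error, we also decode in time polynomial in the number of samples. If the large interactions have order at most $t$, this decoder needs only $K^{O(\log t)}\log n$ samples. The main tool is an interpolation theorem. Any $K$ points of a Boolean cube, in any dimension, have Lagrange polynomials of degree $O(\log K)$ whose absolute values sum to $O(K^{1+\eps})$ on the whole cube. Earlier methods give $K^{O(\log K)}$.
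\end{abstract}

\section{Introduction}

Which groups of inputs drive the prediction of a model? Kang et al.\ \cite{kang} proposed to answer this by finding the largest coefficients of the M\"obius transform. They observed that a small fraction of the coefficients reproduces several trained models almost perfectly, and they designed an algorithm that finds $K$ randomly placed coefficients from few evaluations.

Their observation and their guarantee concern different functions. The interactions of a real model overlap, nest and cancel, and behind them lies a long tail of small coefficients. Kang et al.\ name correlated interactions and small non-zero interactions as two obstacles to working with large models. In the Fourier basis neither is a problem, because the algorithm of Kushilevitz and Mansour \cite{km} finds the large coefficients of any bounded function. The M\"obius basis is far from orthogonal. Can the large M\"obius coefficients of an arbitrary function be found, with an error controlled only by the size of the remaining ones? We show that they can, and we find the sample complexity.

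\paragraph{Defining the M\"obius Transform}
Let $f:\{0,1\}^n\to\bbR$, where $f(\bbm)$ is the output of the model when the inputs with $m_i=0$ are masked. Its M\"obius transform is the unique $F:\{0,1\}^n\to\bbR$ with
\begin{equation}\label{eq:mobius}
f(\bbm)=\sum_{\bk\le\bbm}F(\bk).
\end{equation}
A \emph{sample} is one evaluation of $f$. If $\hat F$ is an estimate with inverse transform $\hat f$, then $\|F-\hat F\|_1$ bounds $|f-\hat f|$ at every mask. It also bounds the total error in the $n$ Shapley values $\sum_{\bk:k_i=1}F(\bk)/|\bk|$.

\subsection{Related Works and Applications}

\textbf{Sparse M\"obius Transforms}\quad
The algorithm of \cite{kang} uses $O(Kt\log n)$ non-adaptive samples for $K$ random interactions of order at most $t$. Its robust version assumes that these have equal magnitude and that the aliased coefficients carry independent Gaussian noise. Wendler et al.\ \cite{wendler} and Erginbas et al.\ \cite{erginbas} allow arbitrary positions, with $O(Kn)$ and $O(Kt\log(n/t))$ adaptive samples. Their guarantees assume exact sparsity and rule out cancellation. When cancellation is allowed, Roth and Benedek \cite{roth} showed (over $\mathrm{GF}(2)$) that exactly sparse polynomials are determined by the masks with about $\log_2K$ zeros, and that $n^{\Omega(\log K)}$ samples are needed. Chen and Moitra \cite{chenmoitra} prove a related identifiability result for mixtures of subcubes. We use the same kind of sample set. The new issue is stability.

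\textbf{Population Recovery}\quad
The closest technical work constructs polynomials that single out one of $K$ points of the cube. The partial identification method of Wigderson and Yehudayoff \cite{wy} gives degree $\log_2K$ and magnitude $K^{O(\log K)}$. If all the points lie within Hamming distance $r$ of the target, Lovett and Zhang \cite{lz} get degree $\log_2K$ and magnitude $K^{O(\log r)}$. De, Saks and Tang \cite{dst} get an approximate version of degree $r$, whose magnitude is polynomial when $r=O(\log K)$. To our knowledge, no polynomial bound was known at logarithmic degree for general point sets.

\textbf{Compressed Sensing}\quad
Instance optimality and its relation to null vectors are due to Cohen, Dahmen and DeVore \cite{cdd}; see \cite{gn} for $\ell_p$ minimization. We use these reductions in their standard form. With general linear measurements, $p=1$ is an easy case. With evaluations of $f$ it is the first hard one.

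\textbf{Inclusion--Exclusion}\quad
The square roots in our lower bounds have the same origin as in approximate inclusion--exclusion \cite{ln}, and we use the quadratically spaced nodes of \v Spalek \cite{spalek}. Adaptive queries for that problem are studied in \cite{adaptiveie}. Our argument for $1/2\le p<1$ borrows the split into frequent and rare variables from \cite{fk}, and the grouping of sets by their first element from \cite{goaoc}.

\subsection{Main Contributions}

The results are theoretical. In this summary $n\ge K^2$.
\begin{itemize}
\item We prove that $K$ points of the cube admit interpolation in degree $O(\log K)$ with Lebesgue constant $O(K^{1+\eps})$. The proof rests on a trace norm inequality for commuting involutions.
\item We determine the sample complexity of recovering every transform to within $C$ times its $\ell_1$ tail. It is $n^{\Theta(\log K)}$ once $C$ is of order $K^{1+\eps}$, and $n^{\widetilde\Theta(\sqrt{K/C})}$ for $66\le C\le K$.
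\item For error within a constant factor of the $\ell_p$ tail, we find a threshold at $p=1$:
\begin{center}
\begin{tabular}{lcccc}\toprule
& $0<p<1/2$ & $1/2\le p<1$ & $p=1$ & $p>1$\\\midrule
samples & $n^{\Theta(\log K)}$ & $n^{\polylog K}$ & $n^{\widetilde\Theta(\sqrt K)}$ & $2^{\Omega(\sqrt n)}$\\\bottomrule
\end{tabular}
\end{center}
\item We give a decoder that runs in time polynomial in the number of samples, and whose error in each coefficient is $O(K^{2+\eps})$ times the tail. For large interactions of order at most $t$ it uses $K^{O(\log t)}\log n$ samples. This exponent is optimal for $t\ge\log^2K$.
\end{itemize}
All the upper bounds are non-adaptive. All the lower bounds hold for adaptive randomized algorithms with exact samples.

\paragraph{Notation}
For functions on the cube, $\ip FP=\sum_{\bk}F(\bk)P(\bk)$ and $\|F\|_p^p=\sum_{\bk}|F(\bk)|^p$. We write $F_S$ for the part of $F$ on a set $S$, and $|\bk|$ for Hamming weight. The functions of degree at most $d$ form the space $\cP_d$. Put $z_i(\bk)=1-2k_i$ and $z_T=\prod_{i\in T}z_i$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values. The notation $\widetilde\Theta$ hides powers of $\log K$. Throughout, $K\ge2$.

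\section{Understanding Assumptions: Approximate Sparsity}\label{sec:assumptions}

Define the \emph{tail}
\[
\sigma_K(F)_p=\min_{|S|\le K}\|F-F_S\|_p .
\]
An algorithm is \emph{instance optimal in $\ell_p$ with factor $C$} if $\|F-\hat F\|_p\le C\sigma_K(F)_p$ for every $f$. This is a guarantee without any hypothesis on $f$. It gives exact recovery when $F$ is sparse, and it degrades in proportion to the tail otherwise.

Two examples show what can go wrong. First, $K$ coefficients with alternating signs on a subcube can be invisible unless a particular set of $\log_2K$ inputs is masked. This forces $n^{\Omega(\log K)}$ samples. Second, a coefficient $1$ at $\ba$ is hard to tell apart from $K-1$ coefficients of size $1/(K-1)$ at neighbors of $\ba$. A tail of mass $O(d^2/K)$ hides the difference from all masks with at most $d$ zeros. This forces a factor of nearly $K$. Our results say that no arrangement of interactions is substantially worse than these two.

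The efficient decoder is given a bound on the tail, in the following form.

\begin{assumption}[$K$ Dominant Interactions]\label{ass}
The numbers $K$, $t\ge2$ and $\tau>0$ are known. There is a set $S$ of at most $K$ indices, each of weight at most $t$, with $\|F-F_S\|_1\le\tau$.
\end{assumption}

For $t=n$ this says only that $\tau\ge\sigma_K(F)_1$. Positions, signs and magnitudes are arbitrary, and the tail may contain interactions of every order.

\section{Algorithm Overview}

\subsection{Sampling and Moments}

The \emph{leave-$d$-out samples} are the values $f(\bbm)$ for all masks with at most $d$ zeros. There are at most $(n+1)^d$ of them. Rewriting \eqref{eq:mobius} gives
\begin{equation}\label{eq:moments}
f(\bbm)=\Big\langle F,\prod_{i:m_i=0}(1-k_i)\Big\rangle .
\end{equation}
The products with at most $d$ factors form a basis of $\cP_d$. So these samples give exactly the \emph{moments} $\ip FP$ for $P\in\cP_d$. Call a vector $c$ \emph{$d$-null} if $\ip cP=0$ for all $P\in\cP_d$. Two transforms have the same samples precisely when their difference is $d$-null.

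\subsection{Bounded Interpolation to Resolve Collisions}

A \emph{Lagrange basis} for $S\subseteq\{0,1\}^n$ is a family $(L_\ba)_{\ba\in S}$ with $L_\ba(\ba)=1$ and $L_\ba(\bb)=0$ for all other $\bb\in S$. Its \emph{Lebesgue constant} is $\max_{\bk}\sum_\ba|L_\ba(\bk)|$, with the maximum over the whole cube. The moment $\ip F{L_\ba}$ equals $F(\ba)$ plus a contribution from outside $S$. The Lebesgue constant bounds how much these contributions amplify the tail.

For $0<\eps\le1/4$ set
\begin{equation}\label{eq:params}
\Lambda(K,\eps)=6\,\eps^{-1/4}K^{1+\eps},\qquad
d(K,\eps)=\big\lceil3\,\eps^{-1/2}\ln\Lambda(K,\eps)\big\rceil .
\end{equation}
Let $\Sigma_d$ be the cone of sums of squares of functions in $\cP_d$.

\begin{theorem}[Bounded Interpolation]\label{thm:interp}
Let $S\subseteq\{0,1\}^n$ with $1\le|S|\le K$, and let $\Lambda,d$ be as in \eqref{eq:params}. Then $S$ has a Lagrange basis in $\cP_d$ with Lebesgue constant at most $\Lambda$. Moreover, there are numbers $\lambda_\ba>0$ such that
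\begin{equation}\label{eq:certificate}
\Lambda-\sum_{\ba\in S}N_\ba\in\Sigma_d,\qquad\text{where } N_\ba=\tfrac12\big(L_\ba^2/\lambda_\ba+\lambda_\ba\big)\ge|L_\ba| .
\end{equation}
\end{theorem}

The proof puts a Euclidean norm on $\bbR^S$ that charges a factor $R$ for each unit of degree. Multiplication by $z_i$ is then an involution of norm at most $R$, and we need to bound the joint spectral projections of these involutions. If all their products were bounded, we could average over the group they generate. Here only the generators are bounded, and the following lemma shows that this is enough.

\begin{lemma}[Commuting Involutions]\label{lem:involutions}
Let $0<\eps\le1/4$, $\gamma=\sqrt\eps/2$ and $R^2=(1+\gamma)/(1-\gamma)$. Let $Z_1,\dots,Z_n$ be commuting operators on an $s$-dimensional Euclidean space, with $Z_i^2=I$ and $\|Z_i\|\le R$. Then the projections $\Pi_\ba=\prod_i\frac12(I+z_i(\ba)Z_i)$ satisfy
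\[
\sum_{\ba\in\{0,1\}^n}\|\Pi_\ba\|\le s^{1+\eps}.
\]
\end{lemma}

A higher degree buys a smaller Lebesgue constant, at a quadratic rate.

\begin{lemma}[Damping]\label{lem:damping}
In the setting of Theorem~\ref{thm:interp}, for every integer $D\ge1$ the set $S$ has a Lagrange basis of degree at most $12Dd$ with Lebesgue constant at most $32\max(1,\Lambda/D^2)$.
\end{lemma}

These three statements are proved in Appendices~\ref{app:involutions}--\ref{app:damping}.

\section{Singleton Detection and Identification}\label{sec:detect}

The Lagrange basis depends on the unknown set $S$, so a decoder cannot use it directly. Instead we search for a bounded filter $g$ that makes $gF$ look like a single coefficient. This is a convex problem. It resembles the subspace test of MUSIC \cite{schmidt}, and we run it inside a prefix search as in \cite{km}.

In this section $\Lambda=\Lambda(K+1,\eps)$ and $d=d(K+1,\eps)$. Let $\cB_j$ be the set of $P\in\cP_d$ with $1\pm P\in\Sigma_d$, all taken on the cube of the first $j$ coordinates. This set is convex and symmetric, and its members satisfy $|P|\le1$. Since $N_\ba\pm L_\ba=(L_\ba\pm\lambda_\ba)^2/2\lambda_\ba$, the certificate \eqref{eq:certificate} shows that
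\begin{equation}\label{eq:inB}
\text{any set of at most $K+1$ points of $\{0,1\}^j$ has a Lagrange basis with } L_\ba/\Lambda\in\cB_j .
\end{equation}
For a prefix $\ba\in\{0,1\}^j$ define
\[
\Delta(\ba)=\min_{g\in\cB_n}\ \max_{P\in\cB_j}\ \big(\ip F{gP}-4\Lambda\tau P(\ba)\big).
\]
This quantity depends only on the leave-$2d$-out samples.

\begin{lemma}[Singleton Test]\label{lem:test}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item If $\ba$ is a prefix of some $\bk\in S$ with $|F(\bk)|\ge4\Lambda^2\tau$, then $\Delta(\ba)\le\tau$.
\item If $\ba$ is not a prefix of any element of $S$, then $\Delta(\ba)\ge3\tau$.
\item If $\ba\in S$, then some $g\in\cB_n$ with $g(\ba)\ge1/\Lambda$ satisfies $\max_{P\in\cB_n}\ip F{g\,(P-P(\ba))}\le2\tau$. Any $g\in\cB_n$ with $g(\ba)\ge1/\Lambda$ for which this maximum is at most $3\tau$ satisfies
\[
\big|F(\ba)-\ip Fg/g(\ba)\big|\le4\Lambda^2\tau .
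\]
\end{enumerate}
\end{lemma}

Each test uses only the original samples, so errors do not accumulate along the search.

\begin{algorithm}[h]
\caption{Robust M\"obius Transform}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\tau$, and the leave-$2d$-out samples of $f$
\STATE $\cL\gets\{\text{empty string}\}$; $\hat F\gets0$
\FOR{$j=1$ \textbf{to} $n$}
\STATE Compute $\Delta(\ba)$ to within $\tau/2$ for each one-bit extension $\ba$ of a string in $\cL$
\STATE $\cL\gets$ the extensions whose computed value is at most $2\tau$
\ENDFOR
\FOR{$\ba\in\cL$}
\STATE Find $g\in\cB_n$ with $g(\ba)\ge1/\Lambda$ and $\max_{P\in\cB_n}\ip F{g\,(P-P(\ba))}\le3\tau$
\STATE $\hat F(\ba)\gets\ip Fg/g(\ba)$
\ENDFOR
\STATE \textbf{Output:} $\hat F$
\end{algorithmic}
\end{algorithm}

\paragraph{The Low-Degree Setting}
When $t\ll n$ we first reduce the dimension with the aliasing identity of \cite{kang}. Let $\bH\in\{0,1\}^{b\times n}$ and $\bd\in\{0,1\}^n$. Matrix products are Boolean, and a bar denotes complement. Then
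\begin{equation}\label{eq:alias}
u(\bell)=f\big(\overline{\bH^{\mathsf T}\overline{\bell}\vee\bd}\big)
\quad\text{has transform}\quad
U(\bj)=\sum_{\bk\le\overline\bd,\ \bH\bk=\bj}F(\bk).
\end{equation}
Indeed, $\bk$ lies below this mask exactly when $\bk\le\overline\bd$ and $\bH\bk\le\bell$. Aliasing does not increase the $\ell_1$ tail. We run Algorithm~\ref{alg} on $u$ with $b=O(t\log K)$, and let $\bd$ range over the rows of a group testing matrix to identify each $\bk$.

\paragraph{Extension to Noisy Samples}
Suppose we use $N$ masks with at most $D$ zeros each, and every answer has error at most $\eta$. The indicator of such a mask has at most $2^D$ non-zero M\"obius coefficients, all $\pm1$. The answers are therefore exact samples of a transform within $2^DN\eta$ of $F$ in $\ell_1$. So noise simply adds $2^DN\eta$ to the tail. Independent Gaussian noise of variance $\sigma^2$ can be reduced to $\eta=\tau/(2^DN)$, with high probability, by repeating each sample $\poly(2^DN)(1+\sigma^2/\tau^2)$ times.

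\section{Results}

\begin{theorem}[Recovery of Every Function]\label{thm:l1}
For each of the following choices of $d$ there is a decoder that maps the leave-$d$-out samples of any $f$ to an estimate $\hat F$ with the stated guarantee.
\begin{enumerate}
\item For fixed $\eps>0$, take $d=O_\eps(\log K)$. Then $\|F-\hat F\|_1\le O_\eps(K^{1+\eps})\,\sigma_K(F)_1$.
\item For $C\ge66$, take $d=O\big((1+\sqrt{K/C})\log^2K\big)$. Then $\|F-\hat F\|_1\le C\,\sigma_K(F)_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Constant Factors Below $p=1$]\label{thm:lp}
Fix $0<p<1$. There is a $d$, with $d=O_p(\log K)$ if $p<1/2$ and $d=(\log 2K)^{O_p(1)}$ otherwise, such that the following holds for every $f$. If $\hat F$ minimizes $\|\hat F\|_p$ among transforms that match the leave-$d$-out samples, then
\[
\|F-\hat F\|_p^p\le4\,\sigma_K(F)_p^p
\qquad\text{and}\qquad
\|F-\hat F\|_\infty\le K^{-1/p}\|F\|_p .
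\]
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider an adaptive randomized algorithm that takes at most $q$ samples and, for each $f$, meets its guarantee with probability at least $2/3$. Let $\kappa=\lfloor\log_2K\rfloor$.
\begin{enumerate}
\item If it recovers every $K$-sparse transform exactly and $n\ge\kappa$, then $q\ge\frac13(n/\kappa)^{\kappa}$.
\item If it guarantees $\|F-\hat F\|_\infty\le C\sigma_K(F)_1$ with $C\ge1$ and $n\ge K$, then $q\ge\frac13(n/K)^{\sqrt{(K-1)/(8C)}}$.
\item If it guarantees $\|F-\hat F\|_\infty\le\frac14\|F\|_1$, then $q=2^{\Omega(\sqrt n)}$. The same holds if it guarantees $\|F-\hat F\|_p\le C\sigma_K(F)_p$ for some fixed $p>1$ and $C$.
\end{enumerate}
\end{theorem}

Part 1 is essentially the bound of \cite{roth}. It applies to every instance-optimal algorithm. Part 3 and Theorem~\ref{thm:lp} identify the M\"obius counterpart of the Kushilevitz--Mansour theorem: accuracy $\delta\|F\|_p$ in each coefficient is achievable with $\poly(n)$ samples, for every fixed $\delta>0$, exactly when $p<1$.

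\begin{theorem}[Efficient Recovery]\label{thm:efficient}
Fix $\eps>0$. Under Assumption~\ref{ass} one can compute an estimate $\hat F$, supported inside $S$, with
\[
\|F-\hat F\|_\infty\le O_\eps(K^{2+\eps})\,\tau
\]
from non-adaptive samples, in either of the following ways:
\begin{enumerate}
\item deterministically, with $n^{O_\eps(\log K)}$ samples and time;
\item with probability $1-O(1/K)$, with $K^{O_\eps(\log t)}\log n$ samples and $K^{O_\eps(\log t)}\poly(n)$ time.
\end{enumerate}
The running times omit a factor polynomial in $\log(2+\|f\|_\infty/\tau)$.
\end{theorem}

Theorem~\ref{thm:lower}(1), applied to functions of the first $t$ inputs, shows that $K^{\Omega(\log t)}$ samples are necessary when $t\ge\log^2K$. Also, if $\|F\|_p\le L$ for a fixed $p<1/3$, we may take $\tau=K^{1-1/p}L$ by \eqref{eq:stechkin} below. Part 1 then finds every coefficient to within $\delta L$ in time $n^{O_p(\log(2/\delta))}$. The four theorems are proved in Appendices~\ref{app:l1}--\ref{app:efficient}.

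\section{Conclusion}

The largest interactions of a function can be recovered with no model for their positions and no model for the small coefficients. The number of samples is of the same form, $n^{\Theta(\log K)}$, as in the exactly sparse worst case. The coherence of the M\"obius basis costs a factor of essentially $K$ in the error, and this cost disappears when the tail is measured in $\ell_p$ with $p<1$.

\paragraph{Limitations}
The decoders of Theorems~\ref{thm:l1} and~\ref{thm:lp} solve non-convex problems, and we make no claim about their running time. The efficient decoder loses a further factor of $K$ in each coefficient. For $1/2\le p<1$ we do not know whether $d=O_p(\log K)$ suffices. Our sample counts are optimal in the worst case, but they are far larger than those of \cite{kang,erginbas} when the assumptions of those papers hold.

\paragraph{Future Work}
The lower bounds rely on cancellation. It would be useful to know whether adaptive sampling gives the same tail guarantee with $\poly(K,n)$ samples when the large coefficients do not cancel. An efficient decoder with the optimal factor is also open.

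\begin{thebibliography}{99}\small
\bibitem{kang} J.~S. Kang, Y.~E. Erginbas, L.~Butler, R.~Pedarsani and K.~Ramchandran. Learning to understand: identifying interactions via the M\"obius transform. arXiv:2402.02631, 2024.
\bibitem{km} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 1993.
\bibitem{wendler} C.~Wendler, A.~Amrollahi, B.~Seifert, A.~Krause and M.~P\"uschel. Learning set functions that are sparse in non-orthogonal Fourier bases. \emph{AAAI}, 2021.
\bibitem{erginbas} Y.~E. Erginbas, J.~S. Kang, E.~Polito and K.~Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.
\bibitem{roth} R.~M. Roth and G.~M. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). \emph{SIAM J. Comput.}, 1991.
\bibitem{chenmoitra} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.
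\bibitem{wy} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. \emph{FOCS}, 2012.
\bibitem{lz} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. \emph{STOC}, 2015.
\bibitem{dst} A.~De, M.~Saks and S.~Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016.
\bibitem{cdd} A.~Cohen, W.~Dahmen and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{gn} R.~Gribonval and M.~Nielsen. Sparse representations in unions of bases. \emph{IEEE Trans. Inform. Theory}, 2003.
\bibitem{ln} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 1990.
\bibitem{spalek} R.~\v Spalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem{adaptiveie} A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797, 2026.
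\bibitem{fk} M.~L. Fredman and L.~Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{J. Algorithms}, 1996.
\bibitem{goaoc} X.~Goaoc, J.~Matou\v sek, P.~Pat\'ak, Z.~Safernov\'a and M.~Tancer. Simplifying inclusion--exclusion formulas. \emph{Combin. Probab. Comput.}, 2015.
\bibitem{schmidt} R.~O. Schmidt. Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.}, 1986.
\bibitem{rota} G.-C. Rota. On models for linear operators. \emph{Comm. Pure Appl. Math.}, 1960.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{pr} E.~Porat and A.~Rothschild. Explicit nonadaptive combinatorial group testing schemes. \emph{IEEE Trans. Inform. Theory}, 2011.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:involutions}}\label{app:involutions}

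\textbf{Angles.}
Let $Z^2=I$ and $\|Z\|\le R$. Take unit vectors $u,w$ with $Zu=-u$ and $Zw=w$. Then $\|w+u\|^2\le R^2\|w-u\|^2$, which rearranges to $w^{\mathsf T}u\le(R^2-1)/(R^2+1)=\gamma$. Replacing $u$ by $-u$ gives $|w^{\mathsf T}u|\le\gamma$. The same holds for $Z^{\mathsf T}$.

\textbf{One split.}
Let $X$ commute with $Z$, and put $X_\pm=\frac12X(I\pm Z)$. We claim that
\begin{equation}\label{eq:split}
\|X\|_*\ge\|X_+\|_*+(1-\eps)\|X_-\|_* .
\end{equation}
Take reduced singular value decompositions $X_\pm=U_\pm D_\pm V_\pm^{\mathsf T}$. Put $W_\pm=U_\pm V_\pm^{\mathsf T}$, $P=U_+U_+^{\mathsf T}$ and $Q=V_+V_+^{\mathsf T}$, and define
\[
W=W_++(I-P)W_-(I-Q).
\]
Since $W_+=PW_+Q$, the two terms have orthogonal row spaces and orthogonal column spaces. Hence $\|W\|\le1$. Since $X_+=PX_+Q$, we have $\operatorname{tr}(W^{\mathsf T}X_+)=\|X_+\|_*$.

The column spaces of $X_+$ and $X_-$ lie in opposite eigenspaces of $Z$. Their row spaces lie in opposite eigenspaces of $Z^{\mathsf T}$. So a pair $(u,v)$ of corresponding columns of $U_-$ and $V_-$ has $\|Pu\|\le\gamma$ and $\|Qv\|\le\gamma$. Using $W_-v=u$ and $W_-^{\mathsf T}u=v$,
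\[
u^{\mathsf T}Wv=(Pu)^{\mathsf T}W_+(Qv)+1-\|Pu\|^2-\|Qv\|^2+(Pu)^{\mathsf T}W_-(Qv)\ge1-4\gamma^2=1-\eps .
\]
Therefore $\operatorname{tr}(W^{\mathsf T}X_-)\ge(1-\eps)\|X_-\|_*$. Now \eqref{eq:split} follows from $\|X\|_*\ge\operatorname{tr}(W^{\mathsf T}X)$. Replacing $Z$ by $-Z$ gives the same inequality with $X_+$ and $X_-$ exchanged.

\textbf{Iteration.}
Put $\alpha=1+\eps$. The function $(1+\eps)\ln(2-\eps)$ is concave and is at least $\ln2$ at $\eps=0$ and $\eps=1/4$. Hence $2^{1/\alpha}\le2-\eps$. By convexity, $(1+x^\alpha)^{1/\alpha}\le1+(1-\eps)x$ for $0\le x\le1$. Applying \eqref{eq:split} with the factor $1-\eps$ on the smaller term gives
\[
\|X\|_*^\alpha\ge\|X_+\|_*^\alpha+\|X_-\|_*^\alpha .
\]
Start from $X=I$ and split every piece by $Z_1$, then by $Z_2$, and so on. All pieces commute with all $Z_i$, so we obtain $\sum_\ba\|\Pi_\ba\|_*^\alpha\le s^\alpha$. A non-zero idempotent has norm at least $1$, so $\|\Pi_\ba\|\le\|\Pi_\ba\|_*^\alpha$ for every $\ba$. \qed

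\subsection{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

We first bound the basis on average and then apply duality.

\begin{lemma}\label{lem:average}
Let $E$ be a linear functional on $\cP_{2d}$ that is non-negative on $\Sigma_d$ and has $E[1]=1$. Then $S$ has a Lagrange basis in $\cP_d$ with $\sum_{\ba\in S}E[L_\ba^2]^{1/2}<\Lambda$.
\end{lemma}

\begin{proof}
Let $s=|S|$, and let $\gamma,R$ be as in Lemma~\ref{lem:involutions}. For $P\in\cP_j$ define a seminorm by
\[
|P|_j^2=\frac1s\sum_{\bb\in S}P(\bb)^2+\begin{cases}E[P^2],&j\le d,\\0,&j>d.\end{cases}
\]
A \emph{representation} of $\phi\in\bbR^S$ is a finite sequence $P_j\in\cP_j$, $j\ge0$, whose sum equals $\phi$ on $S$. Its \emph{cost} is $\nu=(\sum_jR^{2j}|P_j|_j^2)^{1/2}$. Let $\|\phi\|$ be the infimum of the costs. (Geometric weights of this kind go back to Rota \cite{rota}.) Put $B=(1-R^{-2})^{-1/2}$, so that $B\le\gamma^{-1/2}=\sqrt2\,\eps^{-1/4}$. By Cauchy--Schwarz, every representation satisfies
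\begin{equation}\label{eq:cs}
\sum_{j\ge j_0}|P_j|_j\le BR^{-j_0}\nu\qquad(j_0\ge0).
\end{equation}
As the quotient of a seminorm given by a quadratic form, $\|\cdot\|$ is also given by a quadratic form. It is positive definite by \eqref{eq:cs} with $j_0=0$. So $\bbR^S$ is a Euclidean space with this norm, and the constant function has $\|1\|\le\sqrt2$.

Let $Z_i$ be multiplication by $z_i$ on $\bbR^S$. Since $z_i^2=1$, we have $|z_iP|_{j+1}\le|P|_j$. Multiplying a representation by $z_i$ and shifting its index by one shows that $\|Z_i\|\le R$. For $\ba\in S$, the function $\Pi_\ba1$ is the indicator $e_\ba$ of $\ba$. Lemma~\ref{lem:involutions} therefore gives $\sum_{\ba\in S}\|e_\ba\|\le\sqrt2K^{1+\eps}$. Choose representations $(P_{\ba,j})_j$ of $e_\ba$ whose costs $\nu_\ba$ sum to at most $2K^{1+\eps}$. Then $B\sum_\ba\nu_\ba<\Lambda/2$.

Truncate to $M_\ba=\sum_{j\le d}P_{\ba,j}\in\cP_d$, and let $T_{\ba\bb}=e_\ba(\bb)-M_\ba(\bb)$ for $\ba,\bb\in S$. By \eqref{eq:cs} and the bound $|P(\bb)|\le\sqrt K\,|P|_j$ on $S$,
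\[
\sum_\ba E[M_\ba^2]^{1/2}<\frac\Lambda2,\qquad
\sum_\ba|T_{\ba\bb}|\le\sqrt K\,R^{-d}\,\frac\Lambda2\le\frac12\quad\text{for each }\bb .
\]
The last step uses $\ln R\ge\gamma$, which gives $R^d\ge\Lambda^{3/2}\ge\sqrt K\Lambda$. By the Neumann series, $G=(I-T)^{-1}$ exists and has absolute column sums at most $2$. The functions $L_\ba=\sum_\bb G_{\ba\bb}M_\bb$ form a Lagrange basis. The triangle inequality for the seminorm $E[P^2]^{1/2}$ gives the stated bound.
\end{proof}

Now let $\cC\subseteq\cP_{2d}$ consist of all functions $\sum_\ba\frac12(L_\ba^2/\lambda_\ba+\lambda_\ba)+\rho$, where $(L_\ba)$ is a Lagrange basis for $S$ in $\cP_d$, $\lambda_\ba>0$ and $\rho\in\Sigma_d$. It is non-empty, by Lemma~\ref{lem:average} applied to the uniform average. It is convex because of the identity
\[
\frac{L^2}\lambda+\frac{L'^2}{\lambda'}-\frac{(L+L')^2}{\lambda+\lambda'}=\frac{(\lambda'L-\lambda L')^2}{\lambda\lambda'(\lambda+\lambda')} .
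\]
The theorem asserts that the constant $\Lambda$ belongs to $\cC$. Suppose it does not. Then a non-zero linear functional $E$ on $\cP_{2d}$ satisfies $E[\Lambda]\le E[Q]$ for all $Q\in\cC$. Since $\cC+\Sigma_d\subseteq\cC$, the functional $E$ is non-negative on $\Sigma_d$. By Cauchy--Schwarz, $|E[z_Tz_{T'}]|\le E[1]$ whenever $|T|,|T'|\le d$. These products span $\cP_{2d}$, so $E[1]>0$, and we may normalize $E[1]=1$.

Take the basis from Lemma~\ref{lem:average}, and choose $\lambda_\ba>E[L_\ba^2]^{1/2}$ with $\sum_\ba\lambda_\ba<\Lambda$. The resulting $Q\in\cC$, with $\rho=0$, has $E[Q]<\Lambda$. This contradiction proves \eqref{eq:certificate}, and hence $\sum_\ba|L_\ba|\le\Lambda$ on the cube. \qed

\subsection{Proof of Lemma~\ref{lem:damping}}\label{app:damping}

Define the Fej\'er polynomial $\varphi$, of degree $D-1$, by
\[
\varphi(\sin^2\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2=1-\frac2{D^2}\sum_{0\le r,r'<D}\sin^2\big((r-r')\theta\big).
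\]
Use $|\sin j\theta|\le|j||\sin\theta|$ and $\sum_{r,r'}(r-r')^2\le D^4/6$. For $0\le x\le1$ this gives
\begin{equation}\label{eq:fejer}
0\le\varphi(x)\le\min\Big(1,\frac1{D^2x}\Big)\le\frac2{1+D^2x},\qquad 1-\varphi(x)\le\min(1,D^2x).
\end{equation}

Any non-empty set of at most $K$ points meets some subcube of codimension at most $\log_2K$ in exactly one point. To find it, repeatedly fix a non-constant coordinate to its less frequent value. Removing such points one at a time orders $S$ as $\ba_1,\dots,\ba_s$ and gives subcube indicators $\chi_i$, of degree at most $\log_2K\le d$, with $\chi_i(\ba_i)=1$ and $\chi_i(\ba_l)=0$ for $l>i$.

Write $L_i,N_i$ for the functions of Theorem~\ref{thm:interp}, and put
\[
x_i=\frac{\chi_iN_i}\Lambda,\qquad y_i=\sum_{l<i}x_l,\qquad A_i=\chi_iL_i,\qquad B_i=\chi_i\Big(1-\sum_{l<i}A_l\Big).
\]
On the cube, $x_i,y_i\in[0,1]$, $|A_i|\le\Lambda x_i$ and $|B_i|\le1+\Lambda y_i$. On $S$, both $A_i$ and $B_i$ equal the indicator of $\ba_i$. Also $y_i(\ba_i)=0$. So
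\[
\widetilde L_i=\varphi(y_i)^3\Big(\varphi(x_i)A_i+\big(1-\varphi(x_i)\big)B_i\Big)
\]
is a Lagrange basis. Each of $x_i,y_i,A_i,B_i$ has degree at most $3d$, so $\widetilde L_i$ has degree at most $12Dd$.

Fix a point of the cube. Put $\Gamma=\max(1,\Lambda/D^2)$, $\xi_i=\min(1,D^2x_i)$ and $w_i=1+\sum_{l<i}\xi_l$. Then $w_i\le1+D^2y_i$ and $w_{i+1}\le2w_i$. By \eqref{eq:fejer},
\[
|\widetilde L_i|\le\frac{8\big(\Gamma\xi_i+\Gamma\xi_i(1+D^2y_i)\big)}{(1+D^2y_i)^3}
\le\frac{16\,\Gamma\xi_i}{w_i^2}\le32\,\Gamma\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big).
\]
The sum over $i$ telescopes to at most $32\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:l1}}\label{app:l1}

Suppose $S$ has a Lagrange basis in $\cP_d$ with Lebesgue constant at most $A$, and $c$ is $d$-null. Then $c(\ba)=-\sum_{\bk\notin S}c(\bk)L_\ba(\bk)$ for $\ba\in S$, so
\begin{equation}\label{eq:nsp}
\|c_S\|_1\le A\,\|c-c_S\|_1 .
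\end{equation}
Let $\hat F$ minimize $\sigma_K(\hat F)_1$ among transforms that match the samples. The minimum is attained, because it is the best of finitely many linear programs. Let $S$ be the union of the $K$ largest positions of $F$ and of $\hat F$. The vector $c=F-\hat F$ is $d$-null and has $\|c-c_S\|_1\le2\sigma_K(F)_1$. Hence $\|c\|_1\le2(A+1)\sigma_K(F)_1$.

For part 1, assume $\eps\le1/4$ and apply Theorem~\ref{thm:interp} with $2K$ points. For part 2, take $\eps=1/(4\log_22K)$. Then $\Lambda(2K,\eps)=O(K\log^{1/4}K)$ and $d(2K,\eps)=O(\log^{3/2}K)$. Apply Lemma~\ref{lem:damping} with $D=\lceil(66\Lambda(2K,\eps)/C)^{1/2}\rceil$. The degree is as claimed, and $A=32C/66$ satisfies $2(A+1)\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

It suffices to choose $d$ so that every $d$-null vector satisfies
\begin{equation}\label{eq:flat}
\|c\|_\infty^p\le\frac{\|c\|_p^p}{4K}.
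\end{equation}
Indeed, let $c=\hat F-F$, and let $S$ hold the $K$ largest entries of $F$. The triangle inequality for $|\cdot|^p$ and $\|\hat F\|_p\le\|F\|_p$ give $\|c\|_p^p-2\|c_S\|_p^p\le2\sigma_K(F)_p^p$. By \eqref{eq:flat}, $\|c_S\|_p^p\le\|c\|_p^p/4$, and the first claim follows. The second follows from \eqref{eq:flat} and $\|c\|_p^p\le2\|F\|_p^p$.

Every entry outside the $M$ largest has magnitude at most $M^{-1/p}\|c\|_p$. This gives Stechkin's bound
\begin{equation}\label{eq:stechkin}
\sigma_M(c)_1\le M^{1-1/p}\|c\|_p .
\end{equation}

\paragraph{Case 1: $p<1/2$.}
Fix $0<\eps\le1/4$ with $2+\eps<1/p$, and let $d=d(M,\eps)$. Apply \eqref{eq:nsp} to the $M$ largest entries of $c$:
\[
\|c\|_\infty\le6\,\eps^{-1/4}M^{2+\eps-1/p}\|c\|_p .
\]
This implies \eqref{eq:flat} for some $M=K^{O_p(1)}$, and then $d=O_p(\log K)$.

\paragraph{Case 2: any $p<1$.}
For $c(\bZero)\ne0$ let $h(c)=\ln(\|c\|_p^p/|c(\bZero)|^p)$. We use two operations that remove a coordinate. \emph{Summing out} a coordinate keeps a vector $d$-null. \emph{Restricting} to $k_i=1$ turns a $d$-null vector into a $(d-1)$-null vector. Neither increases $\|c\|_p$. For $d<0$ the condition of being $d$-null is vacuous. Put $\eta=(1-p)/2$.

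\begin{lemma}\label{lem:shrink}
Let $c$ be a $d$-null vector on at most $N$ coordinates with $h(c)\le h$, where $h,N\ge1$. Then there is a vector $c'$ on at most $h(2N)^{1-\eta}$ coordinates that has $h(c')\le2h/\eta$ and is $d'$-null for some $d'\ge d-2h/\eta$.
\end{lemma}

\begin{proof}
Put $\beta=(2N)^{-(1-\eta)}$. We modify $c$ in steps, and keep its coordinates divided into sets $J$ and $I$. Initially $J$ is empty. Let $c_0$ be the part of the current vector on which all coordinates in $J$ are zero. The potential $h(c_0)$ is non-negative and starts at no more than $h$. At each step apply the first rule that is available.
\begin{enumerate}
\item[(a)] If some $i\in I$ has $\sum_{\bk:k_i=1}|c_0(\bk)|^p\ge\beta\|c_0\|_p^p$, move $i$ to $J$. The potential falls by at least $\beta$.
\item[(b)] If $|\sum_\bk c_0(\bk)|\ge|c(\bZero)|/2$, sum out all of $I$ and stop. Call the result $c'$.
\item[(c)] Otherwise, group the points $\bk\ne\bZero$ of $c_0$ by the first $i\in I$ with $k_i=1$. Since (b) fails, some group $i$ has a sum of magnitude at least $|c(\bZero)|/2N$. Restrict $c$ to $k_i=1$, and sum out the coordinates of $I$ after $i$. The new value at $\bZero$ is the sum of this group. Since (a) fails, $\|c_0\|_p^p$ is multiplied by at most $\beta$. So the potential falls by at least $\ln(1/\beta)-p\ln2N=\eta\ln2N$.
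\end{enumerate}
The process stops, because $I$ shrinks and (b) applies when $I$ is empty. Rule (a) is used at most $h/\beta$ times, which bounds the number of coordinates of $c'$. Rule (c) is used $m\le h/(\eta\ln2N)\le2h/\eta$ times, and $c'$ is $(d-m)$-null. Finally $h(c')\le h+pm\ln2N+p\ln2\le h+h/\eta+1\le2h/\eta$.
\end{proof}

Suppose a $d$-null vector $c$ violates \eqref{eq:flat}. Flipping coordinates preserves $\cP_d$, so we may assume that a largest entry is at $\bZero$. Then $h(c)<\ln4K$. By \eqref{eq:stechkin}, some $N_0=K^{O_p(1)}$ with $N_0\ge2$ has $\sigma_{N_0}(c)_1\le|c(\bZero)|/2$. For each point other than $\bZero$ among the $N_0$ largest, keep one coordinate on which it equals $1$. Sum out the remaining coordinates. The result is $d$-null, has at most $N_0$ coordinates, and retains at least half the magnitude at $\bZero$. So its value of $h$ is at most $h_0=\ln4K+1$.

Apply Lemma~\ref{lem:shrink} repeatedly, with the bounds $h_j=(2/\eta)^jh_0$ and $N_{j+1}=h_j(2N_j)^{1-\eta}$. After $r$ rounds,
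\[
\ln2N_r\le\eta^{-1}\ln2h_r+(1-\eta)^r\ln2N_0 .
\]
Take $r=\lceil\eta^{-1}\ln\ln2N_0\rceil=O_p(\log h_0)$. Then $h_r$ and $N_r$ are both $h_0^{O_p(1)}$. The final vector is non-zero and is $d'$-null with $d'\ge d-\sum_{j=1}^rh_j\ge d-2h_r$. On at most $N_r$ coordinates this forces $d'<N_r$. Hence $d<N_r+2h_r=(\log2K)^{O_p(1)}$, and every larger $d$ gives \eqref{eq:flat}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Hiding a null vector.}
Let $c$ be $d$-null on $N\le n$ coordinates. Place these coordinates on a uniformly random $N$-subset $J\subseteq[n]$. Let $F_J$ equal $c$ on the subcube where all coordinates outside $J$ are $1$, and $0$ elsewhere. By \eqref{eq:moments}, $f_J(\bbm)=0$ unless $\bbm$ has more than $d$ zeros and all of them lie in $J$. For a fixed mask this has probability at most $(N/n)^{d+1}$.

Under each guarantee in the theorem, the only valid output for $f=0$ is $0$. Run the algorithm on $0$ and on $f_J$ with the same random bits. The runs coincide unless $f_J$ is non-zero at one of the masks sampled in the first run. So the algorithm outputs $0$ on $f_J$ with probability at least $2/3-q(N/n)^{d+1}$. If $0$ is not a valid output for $F_J$, we conclude that
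\begin{equation}\label{eq:hide}
q\ge\tfrac13(n/N)^{d+1}.
\end{equation}

\textbf{Part 1.}
Take $N=\kappa$ and $c(\bk)=(-1)^{|\bk|}$. This vector is $K$-sparse and $(\kappa-1)$-null.

\textbf{A null vector with a light tail.}
Let $A\ge2$ and $d\ge0$ be integers with $Ad^2\le N$. Let $V=\{0,1\}\cup\{Aj^2:1\le j\le d\}$, and put $\omega_v=\prod_{v'\in V\setminus\{v\}}(v-v')^{-1}$. These divided difference weights annihilate univariate polynomials of degree at most $d$. Define
\[
c(\bk)=\frac{\omega_{|\bk|}}{\omega_0\binom N{|\bk|}}\quad\text{if }|\bk|\in V,\qquad c(\bk)=0\quad\text{otherwise}.
\]
The average of $P\in\cP_d$ over the points of weight $v$ is a polynomial of degree at most $d$ in $v$. So $c$ is $d$-null, and $c(\bZero)=1$. The identity $\prod_{1\le i\le d,\,i\ne j}|j^2-i^2|=(d-j)!\,(d+j)!/2j^2$ gives
\[
\Big|\frac{\omega_{Aj^2}}{\omega_0}\Big|=\frac2{Aj^2-1}\cdot\frac{(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{Aj^2}.
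\]
Thus the points of weight at least $2$ carry $\ell_1$ mass less than $7/A$. The entries of $c$ sum to zero, so the points of weight $1$ carry mass less than $1+7/A$.

\textbf{Part 2.}
Take $N=K-1$, $A=\lceil7C\rceil\le8C$ and $d=\lfloor\sqrt{N/A}\rfloor$. There are $K$ points of weight at most $1$, so $C\sigma_K(c)_1<1\le\|c\|_\infty$. The output $0$ is not valid, and \eqref{eq:hide} gives the claim.

\textbf{Part 3.}
Take $N=\lfloor n/2\rfloor$, $A=7$ and $d=\lfloor\sqrt{(N-1)/7}\rfloor$. Then $\|c\|_1<4$, so $0$ is not valid under the first guarantee. Each non-zero weight in $V$ has at least $N$ points, so $\sigma_K(c)_p\le3N^{1/p-1}$ for $p>1$. For large $n$, the output $0$ is therefore not valid under the second guarantee either. In both cases \eqref{eq:hide} gives $q\ge2^{d+1}/3$. \qed

\subsection{Proofs of Lemma~\ref{lem:test} and Theorem~\ref{thm:efficient}}\label{app:efficient}

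\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $|Q|\le1$, then $|\ip FQ-\ip{F_S}Q|\le\tau$. Let $(L_\bk)$ be a basis for $S$ as in \eqref{eq:inB}.

For part 1, take $g=4\Lambda\tau L_\bk/F(\bk)$, which lies in $\cB_n$. Then $\ip{F_S}{gP}=4\Lambda\tau P(\ba)$ for all $P\in\cB_j$, so $\Delta(\ba)\le\tau$.

For part 2, apply \eqref{eq:inB} to $\ba$ together with the length-$j$ prefixes of $S$. This gives $P\in\cB_j$ that vanishes on those prefixes and has $P(\ba)=-1/\Lambda$. For every $g\in\cB_n$ we get $\ip F{gP}-4\Lambda\tau P(\ba)\ge-\tau+4\tau$.

For part 3, take $g=L_\ba/\Lambda$. Then $g\,(P-P(\ba))$ vanishes on $S$ and is bounded by $2$, which proves existence. Now let $g$ be any filter as in the statement. Testing with $P=\pm L_\ba/\Lambda$ gives $|\ip F{gL_\ba}-\ip Fg|\le3\Lambda\tau$. Also $|\ip F{gL_\ba}-F(\ba)g(\ba)|\le\Lambda\tau$. Add these bounds and divide by $g(\ba)\ge1/\Lambda$.
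\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Assume $\eps\le1/2$, use $\eps/2$ as the parameter in Section~\ref{sec:detect}, and put $\theta=4\Lambda^2\tau=O_\eps(K^{2+\eps})\tau$.

\textbf{Part 1.}
By Lemma~\ref{lem:test}, the list in Algorithm~\ref{alg} contains only prefixes of elements of $S$, so it has at most $K$ entries. The final list contains every $\bk\in S$ with $|F(\bk)|\ge\theta$, and each listed value is estimated to within $\theta$. Coefficients outside $S$ have magnitude at most $\tau$. So $\|F-\hat F\|_\infty\le\theta$.

The algorithm solves $O(Kn)$ convex programs. In the basis $(z_T)_{|T|\le d}$, the set $\cB_j$ lies in the Euclidean unit ball. It contains each $\pm z_T$, since $1\pm z_T=(1\pm z_T)^2/2$. It is described by two positive semidefinite Gram matrices of trace at most $2$ subject to linear equations, and multiples of the identity are strictly feasible. The set $\{g\in\cB_n:g(\ba)\ge1/\Lambda\}$ contains $\frac12+\frac14\cB_n$. So all the feasible regions have known inner and outer balls. The ellipsoid method \cite{gls} therefore solves the inner linear maximization, and then the outer convex minimization, to accuracy $\tau/2$. Its time is polynomial in the number of samples and in $\log(2+\|f\|_\infty/\tau)$.

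\textbf{Part 2.}
Let $\bH$ have $b=\lceil3e(t+1)\ln2K\rceil$ rows, with independent entries equal to $1$ with probability $1/(t+1)$. A row separates two given vectors of weight at most $t$ with probability at least $\frac1{t+1}(1-\frac1{t+1})^t\ge\frac1{e(t+1)}$. By a union bound, $\bk\mapsto\bH\bk$ is injective on $S$ with probability at least $1-1/(16K)$. Assume that it is.

Let $\bd_0=\bZero$, and let $\bd_1,\bd_2,\dots$ be the rows of a $t$-disjunct matrix. This means that whenever $|\bk|\le t$ and $k_i=0$, some row contains $i$ and is disjoint from $\bk$. Such a matrix with $O(t^2\log n)$ rows can be built in polynomial time \cite{pr}. Define $u_r,U_r$ from $\bH$ and $\bd_r$ by \eqref{eq:alias}. Each $U_r$ has mass at most $\tau$ outside $\bH S$. Part 1 gives an estimate $\hat U_r$ supported in $\bH S$ with error at most $\theta$. Hence for $\bk\in S$,
\[
\big|\hat U_r(\bH\bk)-F(\bk)\,\mathbf 1\{\bk\le\overline{\bd}_r\}\big|\le\theta+\tau\le2\theta .
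\]
Keep the indices $\bj$ with $|\hat U_0(\bj)|>6\theta$. Each equals $\bH\bk$ for one $\bk\in S$, and this $\bk$ has $|F(\bk)|>4\theta$. It is disjoint from $\bd_r$ exactly when $|\hat U_r(\bj)|>2\theta$. The union of these rows is the zero set of $\bk$, so we recover $\bk$. Set $\hat F(\bk)=\hat U_0(\bj)$. Recovered coefficients have error at most $2\theta$, and all the others have magnitude at most $8\theta$.

Finally, $d\ge6\ln2K$ gives $b\le2d(t+1)$. Each $u_r$ is therefore sampled at no more than
\[
\binom{b+2d}{2d}\le\big(e(t+2)\big)^{2d}=K^{O_\eps(\log t)}
\]
points. The sample and time bounds follow.
\end{proof}

\end{document}
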